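# Flows to Trees, Exactly: The Information Cost of Turning a Diffusion into a Decision Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree reveals a data point through discrete choices, while a diffusion model reveals it through a continuum of noisy observations. We show that every Gaussian diffusion is exactly a random tree, and we determine what this representation costs. Consider the least amount by which the entropy of the tree must exceed the mutual information $I(t)$ of the diffusion, uniformly over signal-to-noise ratios $t\le T$. For every distribution of finite variance, in every dimension, this amount is

$$\sup_{t\le T}\ \mathbb E\big(t\,|X-X'_t|^2\big)^{1/3},$$

up to universal constant factors and an additive $O(\log(2+I(T)))$. Here $X'_t$ is a posterior sample. In particular, one tree has overhead $O(1+I(t)^{1/3})$ at all noise levels at once. For general noising processes, the optimal worst-case overhead is instead of order $\sqrt I$. As consequences, we find the redundancy of exact progressive compression with diffusion models, and we recover the score from the leaf means of the tree.

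## 1 Introduction

Decision trees and diffusion models both describe data from coarse to fine. A tree places a point in ever smaller cells of nested partitions. A diffusion model (Ho et al., 2020; Song et al., 2021) shows the point through ever weaker noise. Ramachandran and Sra (2026) proposed that these are one object. They argue that diffusion merges data along a tree with ultrametric merger times, and they observe experimentally that the two models lose information along nearly the same curve.

Their correspondence relies on limiting procedures and on comparing moments up to a tolerance. It does not say whether a tree can reproduce the law of a given diffusion, or how close the two information curves can be. We ask the literal question. *Can the forward trajectories of all data points coalesce along a tree, with each trajectory remaining an exact diffusion? How much more information than the diffusion must that tree carry?*

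At a single noise level this is channel simulation, and a logarithmic overhead suffices (Li and El Gamal, 2018). The known way to serve many levels is to simulate successive steps and pay that overhead at each one (Theis et al., 2022). With total information $I$ and steps of $\Delta$ nats, this guarantees an overhead of order $\Delta+(I/\Delta)\log(2+\Delta)$ across all levels, which is at best of order $\sqrt{I\log I}$. We determine the optimal overhead separately for each distribution, without assuming independence, smoothness or separated modes.

### Summary of Contributions.

- We construct an **exact tree representation of every Gaussian diffusion** and prove a **matching lower bound for every distribution** (Theorem 2.3).
- We give a general method for simulating a whole filtration by one tree (Theorem 2.5). For arbitrary noise it yields overhead **$O(1+\sqrt I)$, which is optimal** (Theorem 3.1).
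- We deduce the **redundancy of progressive diffusion coding**, and we bound the trajectory score matching error of the tree's leaf means (Section 4).

Sections 2–4 state the results and sketch the arguments. The appendices contain the complete proofs.

## 2 The Exact Flow–Tree Correspondence

**The Diffusion as an Observation Process.** Let $X\sim\mu$ on $\mathbb R^d$ with $\mathbb E|X|^2<\infty$. Let $B$ be an independent Brownian motion and put

$$Y_t=tX+B_t,\qquad I(t)=I(X;Y_{\le t}),\qquad m_t=\mathbb E[X\mid Y_t].$$

By time inversion, $\sigma\mapsto\sigma Y_{1/\sigma}$ is a Brownian motion started at $X$. This is the forward noising process, with noise variance $\sigma=1/t$. Its Ornstein–Uhlenbeck version differs by a deterministic rescaling.

Following Ramachandran and Sra, we take a tree to be a nested family of partitions.

**Definition 2.1 (Tree Representation).** A tree representation of $(X,Y)$ consists of a random seed $\omega$, independent of $X$, which determines:

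1. countable partitions $(\Pi_t)_{t>0}$ of the data space, with $\Pi_t$ refining $\Pi_s$ for $s<t$;
2. a path $y^x$ for each point $x$, whose restriction to $[0,t]$ depends only on the cell $\Pi_t(x)$.

We require that $(X,y^X)$ have exactly the law of $(X,Y)$. Cells are named by measurable indices $N_t(\omega,x)$, paths are measurable in these data, and null sets are ignored.

Two points in one cell of $\Pi_t$ have identical forward trajectories at all noise variances $\sigma\ge1/t$. Since the partitions are nested, the noise level at which two points first share a cell satisfies the ultrametric inequality. The root sits at $\sigma=\infty$.

**Definition 2.2 (Overhead and Posterior Spread).** The overhead of a representation is

$$R(t)=H(N_t\mid\omega)-I(t)\ \ge 0 .$$

Let $R^*(T)$ be the infimum of $\sup_{t\le T}R(t)$ over all representations. Let $X'_t$ be a conditionally independent copy of $X$ given $Y_{\le t}$, and set

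$$\Psi(t)=\mathbb E\big(t|X-X'_t|^2\big)^{1/3},\qquad \Psi^*(T)=\sup_{t\le T}\Psi(t).$$

**Theorem 2.3 (Diffusions Are Trees, at Cube-Root Cost).** There is a universal constant $C$ such that, for every $d$ and $\mu$:

(i) Some tree representation satisfies, simultaneously for all $t>0$,
$$R(t)\le C\big[\Psi(t/2)+\log(2+I(t))\big].$$

(ii) Every tree representation satisfies, for all $T>0$,
$$\Psi(2T)\le160\Big(1+\sup_{t\le T}R(t)\Big).$$

Consequently,

$$\tfrac1{160}\Psi^*(T)-1\ \le\ R^*(T)\ \le\ C\big[\Psi^*(T)+\log(2+I(T))\big].$$

**Corollary 2.4 (Examples).**

(a) For every $\mu$, one representation has $R(t)\le C(1+I(t))^{1/3}$ for all $t$.

(b) If the coordinates are i.i.d. with a fixed nondegenerate law, then $R^*(T)=\Theta(d^{1/3})$ for fixed $T>0$ as $d\to\infty$.

(c) If $\mu=\mathcal N(0,\Sigma)$, then $\Psi^*(T)$ is within universal factors of the cube root of the effective dimension $\operatorname{tr}[T\Sigma(\mathrm{Id}+T\Sigma)^{-1}]$.

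(d) For a data set of $n\ge2$ points in any dimension, overhead $O((\log n)^{1/3})$ suffices at all noise levels. This order is necessary for $n$ orthonormal points.

The proof of the corollary is in Appendix F.

### 2.1 From Flows to Trees

The main tool reduces building a tree to describing one scalar process. The *information density* of a pair of random elements is the logarithm of its joint density with respect to the product of its marginals.

**Theorem 2.5 (Envelopes Induce Trees).** Let $X,G_1,G_2,\dots$ be random elements of standard Borel spaces. Let $A_1,A_2,\dots$ be countably valued random variables on the same probability space. Assume:

- $G_k$ determines $G_{k-1}$, and $A_k$ determines $A_{k-1}$;
- $I(X;G_k)$ and $H(A_k\mid G_k)$ are finite;
- the information density $i_k$ of $(X,G_k)$ satisfies $i_k\le\hat\imath_k$ almost surely, where $\hat\imath_k$ is an integrable function of $(G_k,A_k)$.

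Then there are a seed $\omega$ independent of $X$ and countably valued indices $N_k=N_k(\omega,X)$, each determining the previous one, with

$$H(N_k\mid\omega)\le\mathbb E\,\hat\imath_k+H(A_k\mid G_k)+\log\big(4k(k+1)\big)\qquad\text{for all }k.$$

Moreover, there are functions $\tilde G_k$ of $(\omega,N_k)$ such that $(X,\tilde G_1,\tilde G_2,\dots)$ has the law of $(X,G_1,G_2,\dots)$.

*Proof sketch.* We grow a Poisson branching process of candidate observations, with branching prescribed by the envelope. Each $x$ defines a likelihood martingale on this tree, and the envelope bounds it in $L^2$. Its limit selects a ray whose law dominates half the target law. Rejection sampling makes the law exact. See Appendix B. ∎

The side information $A_k$ may depend on the future, and it is charged only *conditionally on $G_k$*. Whatever the observations have revealed about it by level $k$ no longer costs anything.

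*Proof sketch of Theorem 2.3(i).* On a time interval $[a,2a]$, the information density is the sum of an observable term, an affine term, and $\rho$ times a Brownian bridge, where $\mathbb E\rho^{2/3}=\Psi(a)$. We describe the bridge term to accuracy $O(1+\rho^{2/3})$ using $O(1+\rho^{2/3})$ nats. The description is designed so that its conditional entropy decays as later observations locate $X$. The costs of all earlier intervals then form a geometric series. See Appendix C. ∎

### 2.2 No Tree Does Better

*Proof sketch of Theorem 2.3(ii).* Suppose the overhead is at most $r$. At each earlier time, two points in one cell have log-likelihoods within $O(1+r)$ of each other on average. For two independent posterior samples, the difference of log-likelihoods is instead a linear function plus a Brownian bridge of size $\delta=\sqrt T|X-X'|$. Balancing the size of this difference against the relative entropy needed to confine it gives a cost of order $\delta^{2/3}$. The tree has only $O(1+r)$ to spend, so its cells are small. Small cells in turn allow accurate estimation of $X$ at time $2T$. See Appendix D. ∎

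## 3 Beyond Gaussian Noise

Definition 2.1 makes sense for any $X$ in a standard Borel space and any càdlàg observation process $Y$ in a Polish space. This includes jump noise, which Ramachandran and Sra leave for future work.

**Theorem 3.1 (General Noise Has Square-Root Cost).**

(i) If $I(t)<\infty$ for all $t$, some tree representation has $R(t)\le C(1+\sqrt{I(t)})$ for all $t$.

(ii) For every $n$ there is a pair $(X,Y)$ with $I(n)\le n^2$ and $R^*(n)\ge n/100-1$.

*Proof sketch.* For (i), place level $k$ at information $k^2$ and round the information density to a multiple of $k$. For (ii), let hidden bits decide which observations are informative. The sizes of the cells reveal those bits, although the observations do not. See Appendix E. ∎

## 4 Two Instantiations

### 4.1 Progressive Compression

In a *progressive code*, an encoder and a decoder share randomness, and the encoder maps $X$ to a bit stream. The decoder outputs $Y_{\le t}$ after reading $\tau_t$ bits, where the $\tau_t$ are nondecreasing stopping times. The pair $(X,Y)$ must have the exact diffusion law.

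**Corollary 4.1 (Optimal Progressive Redundancy).** Some progressive code satisfies

$$(\log2)\,\mathbb E\tau_t-I(t)\le C\big[\Psi(t/2)+\log(2+I(t))\big]\qquad\text{for all }t.$$

For every progressive code, the supremum of the left side over $t\le T$ is at least $\Psi^*(T)/160-1$.

### 4.2 From Trees Back to Flows

The score at $y=Y_t/t$ is $t(m_t-y)$. The tree offers its leaf mean $\bar x_t=\mathbb E[X\mid\omega,N_t]$ in place of $m_t$.

**Corollary 4.2 (Leaf Means Recover the Score).** In every tree representation, $m_t=\mathbb E[\bar x_t\mid Y_t]$. If $R\le r$ on $(0,T]$, then

$$\frac12\int_0^T\mathbb E|\bar x_t-m_t|^2\,dt\le\sqrt{2Tr\operatorname{Var}X},\qquad \operatorname{Var}X:=\mathbb E|X-\mathbb EX|^2 .$$

After the substitution $\sigma=1/t$, the left side is the Global Trajectory Score Matching error of Ramachandran and Sra, with unit weight. For fixed $T$ and $\operatorname{Var}X=O(d)$, our tree has error $O(d^{-1/3})$ per coordinate. Both corollaries are proved in Appendix F.

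## 5 Related Work

**Trees and Diffusions.** The question comes from Ramachandran and Sra (2026); we use none of their theorems. The process $Y_t$ is the observation form of stochastic localization (El Alaoui and Montanari, 2022). Li and Anantharam (2019) and Hummel and Jaffe (2023) couple whole families of one-dimensional Brownian motions. They optimize pairwise agreement, whereas we optimize entropy.

**Channel Simulation.** Logarithmic overhead at one level is due to Harsha et al. (2010) and Li and El Gamal (2018). Flamich et al. (2026) and Li (2026) give recent refinements. The closest antecedent of Theorem 2.5 is the single-level scheme of Sriramu and Wagner (2024), which first conveys a quantized log-likelihood ratio and then uses rejection sampling. Charging only the conditional entropy of side information is in the spirit of bits-back coding (Hinton and van Camp, 1993).

**Progressive Coding.** Progressive coding with diffusions was proposed by Ho et al. (2020) and developed by Theis et al. (2022); Yang and Mandt (2026) survey it. Classical successive refinement (Equitz and Cover, 1991) constrains distortion for memoryless sources. Here the source is arbitrary and the whole path law is prescribed.

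**Borrowed Techniques.** Martingale measures on trees go back to Kahane and Peyrière (1976). The balance between confinement and its cost also produces the exponent $1/3$ for branching random walks (Fang and Zeitouni, 2010). Our bridge code combines the Lévy–Ciesielski expansion with dithering. The estimator in Appendix D is a tempered posterior, as in Zhang (2006).

## 6 Limitations, Future Work and Conclusion

We do not know whether the additive logarithm in Theorem 2.3 can be removed. The construction is not computationally efficient, and its cells are general measurable sets.

Axis-aligned cells cannot achieve the theorem. Let $X$ be uniform on $\{\pm1\}^d$, and suppose the cells at time $t$ fix $k$ coordinates on average. Since the seed and cell determine $Y_t$, we have $d-k\le\mathbb E|X-m_t|^2\le d/(1+t)$. The entropy is $k\log2$, while $I(t)\le td/2$. Hence $R(t)\ge td/20$ for $t\le1/4$. The optimal overhead for convex cells remains open.

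With general cells, the correspondence is exact. Every Gaussian diffusion is a random tree, and the spread of its posterior determines how closely the two information curves can agree.

## Appendix A. Notation and Basic Facts

Logarithms are natural, $h$ is the binary entropy, and $C$ denotes universal constants. We use the following standard facts.

**Posterior.** The law of $X$ given $Y_{\le t}$ is $e^{\ell_t(x)}\mu(dx)$, where

$$\ell_t(x)=\langle x,Y_t\rangle-\tfrac t2|x|^2-\log\int e^{\langle z,Y_t\rangle-t|z|^2/2}\mu(dz).$$

Thus $\ell_t(X)$ is the information density, and $\mathbb E\ell_t(X)=I(t)$.

**I-MMSE** (Guo et al., 2005). The function $\operatorname{mmse}(t)=\mathbb E|X-m_t|^2$ is nonincreasing and at most $\min(\operatorname{Var}X,d/t)$. Moreover, $I(t)=\frac12\int_0^t\operatorname{mmse}(s)\,ds$.

**Bridges.** On an interval $[p,q]$, the path $Y$ minus its chord is a Brownian bridge, independent of $X$ and the path outside $(p,q)$ jointly. A standard scalar bridge $b$ satisfies $\mathbb E\max|b|=\sqrt{\pi/2}\,\log 2<1$.

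**Entropy inequality.** $\mathbb E_P\varphi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\varphi$.

**Lemma A.1.** If $Z$ is integrable and $\mathbb Ee^{-Z}\le1$, then $\mathbb E|Z|\le\mathbb EZ+1$. In particular, $\mathbb E|\ell_t(X)|\le I(t)+1$.

*Proof.* Use $|z|=z+2z_-$ and $z_-\le e^{-z-1}$. ∎

**Lemma A.2 (Posterior Spread).**

(a) If $\hat X$ is conditionally independent of $X$ given $Y_{\le t}$, then $\Psi(t)\le2\,\mathbb E(t|X-\hat X|^2)^{1/3}$.

(b) $\Psi(t)\le2(t/s)^{1/3}\Psi(s)$ for $s\le t$.

(c) $\Psi(t)^3\le2t\operatorname{mmse}(t)\le\min(2d,4I(t))$.

*Proof.* Draw $X'_t$ conditionally independently of $(X,\hat X)$. Then $(X'_t,\hat X)$ has the law of $(X,\hat X)$, and (a) follows from the triangle inequality for $|\cdot|^{2/3}$. For (b), take $\hat X=X'_s$. Part (c) follows from Jensen's inequality and I-MMSE. ∎

**Lemma A.3 (Dithered Rounding).** Every integer random variable $K$ satisfies

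$$H(K)\le\log8+2\log(1+\mathbb E|K|),\qquad H(K)\le C\big(\mathbb E|K|^{1/3}\big)^{2/3}.$$

If $\vartheta$ is uniform on $[0,1)$ and independent of the real pair $(z,z')$, then

$$H\big(\lfloor z+\vartheta\rfloor-\lfloor z'+\vartheta\rfloor\big)\le C\Big(\mathbb E\min\big\{|z-z'|,|z-z'|^{1/3}\big\}\Big)^{2/3}.$$

*Proof.* Put $p=\mathbb P(K\ne0)$ and $\eta=\mathbb E|K|^{1/3}\ge p$. Since $\sum_{k\neq0}1/(4k^2)<1$,

$$H(K)\le h(p)+\mathbb E\big[\mathbf 1_{K\ne0}\log(4K^2)\big].$$

Jensen's inequality gives the first bound. It also gives $H(K)\le\log8+6\log(1+\eta)$, which proves the second bound for $\eta\ge1$. For $\eta\le1$, the display is at most $Cp^{2/3}+6\eta\le C\eta^{2/3}$.

For the difference $K$ of the two roundings, $\mathbb E[\,|K|\mid z,z']=|z-z'|$. The last claim follows from $|K|^{1/3}\le|K|$ and conditional Jensen. ∎

## Appendix B. Growing a Tree from an Envelope

We prove Theorem 2.5.

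**Step 1: A bound on the likelihood ratio.** Let $V_k=(G_k,A_k)$. Let $Q$ be the law of $(V_k)_{k\ge1}$, and let $P_x$ be its law given $X=x$. For almost every $x$, the density of $V_k$ under $P_x$ relative to $Q$ is

$$L_k^x(g,a)=e^{i_k(x,g)}\,\frac{\mathbb P(A_k=a\mid X=x,G_k=g)}{\mathbb P(A_k=a\mid G_k=g)}.$$

We have $i_k\le\hat\imath_k$ almost everywhere on the set where this density is positive. Therefore

$$L_k^x\le e^{b_k},\qquad b_k(g,a):=\hat\imath_k(g,a)-\log\mathbb P(A_k=a\mid G_k=g).$$

Note that $\mathbb Eb_k=\mathbb E\hat\imath_k+H(A_k\mid G_k)$.

**Step 2: The tree.** Put $\kappa_0=1$ and $\kappa_k=k(k+1)e^{b_k}$. Start from an unlabelled root. Independently for each node of depth $k-1$, with label $v_{k-1}$, create children whose labels form a Poisson process of intensity

$$\frac{\kappa_k(v_k)}{\kappa_{k-1}(v_{k-1})}\,Q(dv_k\mid v_{k-1}).$$

Repeated labels count as different nodes. Splitting this intensity by the integer part of the ratio gives finite pieces, so the children can be enumerated measurably. By induction, the mean measure of the labels at depth $k$ is $\kappa_k\,dQ$. The tree does not depend on $x$.

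**Step 3: A second moment bound.** Fix $x$. For a node $u$ of depth $k$ with label $v_u$, set

$$M(u)=L_k^x(v_u)/\kappa_k(v_u)\le\frac1{k(k+1)},$$

and set $M(\text{root})=1$. For a set $E$ of label sequences depending on finitely many coordinates, let

$$W_k(E)=\sum_{|u|=k}M(u)\,P_x(E\mid V_k=v_u).$$

Write $W_k$ when $E$ is the whole space. Since $L_k^xP_x(E\mid V_k)$ is a $Q$-martingale, $W_k(E)$ is a martingale in the generations of the tree. Its mean is $P_x(E)$.

Sums of $f$ and $f'$ over a Poisson process of intensity $\lambda$ have covariance $\int ff'\,d\lambda$. Applying this conditionally on the first $k-1$ generations gives

$$\begin{aligned}\mathbb E[W_k(E)W_k]-\mathbb E[W_{k-1}(E)W_{k-1}]&=\mathbb E\sum_{|u|=k}M(u)^2P_x(E\mid V_k=v_u)\\&\le\frac{P_x(E)}{k(k+1)}.\end{aligned}$$

Summing over $k$, we obtain

$$\mathbb E[W_k(E)W_k]\le2P_x(E).\tag{1}$$

In particular, $W_k$ converges almost surely and in $L^2$ to a limit $W$.

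**Step 4: A measure on rays.** For a node $u$, let $\nu(u)$ be the limit, as $k\to\infty$, of the sum of $M$ over its descendants at depth $k$. These sums form a nonnegative martingale dominated by $W_k$. So the limit exists, and its conditional mean given the first $|u|$ generations is $M(u)$.

By Fatou's lemma, $\nu(u)$ is at least the sum of $\nu$ over the children of $u$. Both sides have the same mean, so they are equal almost surely. Thus $\nu$ extends to a measure of total mass $W$ on infinite rays.

Let $\nu(E)$ be the mass of the rays whose labels lie in $E$. Then $\mathbb E\nu(E)=P_x(E)$. Also $\nu(E)\le\liminf_k W_k(E)$, so (1) and Fatou's lemma give $\mathbb E[\nu(E)W]\le2P_x(E)$. By Cauchy–Schwarz,

$$\tilde P_x(E):=\mathbb E\Big[\frac{\nu(E)}{W};\,W>0\Big]\ge\tfrac12P_x(E).$$

The monotone class theorem extends this inequality to all measurable $E$.

**Step 5: Exactness.** If $W=0$, reject. Otherwise draw a ray from $\nu/W$, and accept it with probability $\frac12\,dP_x/d\tilde P_x\le1$, evaluated at its labels. This trial succeeds with probability exactly $1/2$. Given success, the labels have law $P_x$. All densities can be chosen jointly measurable in $x$, because the spaces are standard Borel.

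Let $\omega$ consist of independent copies of the tree, together with the uniform variables used in the trials. Let $J$ be the first successful trial. Define $N_k=(J,u_k)$, where $u_k$ is the node at depth $k$ on the accepted ray. Its label supplies $\tilde G_k$.

**Step 6: Entropy.** Give a node $u$ at depth $k$ of tree $j$ the weight $w(j,u)=2^{-j}/\kappa_k(v_u)$. By Step 2, the total weight has mean $1$. Hence $\mathbb E[w(N_k)/\mathbb P(N_k\mid\omega)]\le1$. Jensen's inequality and $\mathbb EJ=2$ give

$$H(N_k\mid\omega)\le\mathbb E\log\frac1{w(N_k)}=2\log2+\log(k(k+1))+\mathbb Eb_k.\qquad∎$$

## Appendix C. Detailed Derivation of the Upper Bound

### C.1 A Code for Bridges

Let $g$ be continuous on $[0,1]$. For an interval $J$, let $g_J$ be the restriction of $g$ to $J$ minus its chord, and put $\operatorname{osc}_J(g)=\max|g_J|$.

Fix $n=2^L$ and a dither $\vartheta$ uniform on $[0,1)$. For $0\le l\le L$ put $w_l=\sqrt{n2^l}$. For each dyadic interval $J$ of length $2^{-l}$, define

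$$c_J(g)=\begin{cases}g_J(\text{midpoint of }J)/w_l,&l<L,\\ (\max g_J)/w_l,&l=L,\end{cases}\qquad K_J(g)=\lfloor c_J(g)+\vartheta\rfloor .$$

Let $K(g)$ be the list of these integers.

**Lemma C.1.**

(a) If $g(0)=g(1)=0$, then $K(g)$ determines a function $\hat g$ such that
$$0\le\hat g(u)-g(u)\le7n+2\operatorname{osc}_J(g),$$
where $J$ is the half-open dyadic interval of length $1/n$ containing $u$.

(b) Let $(g,g')$ be random and independent of $\vartheta$. If $\mathbb E\operatorname{osc}_J(g-g')\le\delta\sqrt{|J|}$ for all $J$, then
$$H\big(K(g)-K(g')\big)\le C\delta^{2/3}.$$

The bound in (b) does not depend on $n$.

*Proof.* (a) Let $\Lambda_J$ be the tent of height one on $J$. The piecewise linear interpolant of $g$ at the multiples of $1/n$ is

$$g_L=\sum_{l<L}\ \sum_{|J|=2^{-l}}w_l\,c_J(g)\Lambda_J.$$

Define $\hat g$ by replacing each $c_J$ in this sum by $K_J+1$, and then adding $n(K_J+1)$ on each interval $J$ of length $1/n$. Since $K_J+1\ge c_J$, we have $\hat g\ge g$. The upper bound follows from $K_J+1\le c_J+2$ and $2\sum_{l\le L}w_l\le7n$.

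(b) For $|J|=2^{-l}$,

$$\mathbb E|c_J(g)-c_J(g')|\le\frac{\mathbb E\operatorname{osc}_J(g-g')}{w_l}\le\frac{\delta}{2^l\sqrt n}.$$

By Lemma A.3 and subadditivity, the entropy is at most

$$C\sum_{l\le L}2^l\Big(\frac\delta{2^l\sqrt n}\Big)^{2/3}=C\delta^{2/3}\sum_{l\le L}\Big(\frac{2^l}n\Big)^{1/3}\le5C\delta^{2/3}.\qquad∎$$

### C.2 Summaries of the Information Density

Call $a$ a *scale* if $a=2^j$ for an integer $j$. For each scale, draw a posterior sample $Z_a$ as a function of $Y_a$ and a fresh uniform variable. Let $\theta$ collect these uniform variables and two further independent dithers $\vartheta_1,\vartheta_2$. Thus $\theta$ is independent of $(X,Y)$. Write $[z]=\lfloor z+\vartheta_1\rfloor$.

Fix a scale $a$. For $x\in\mathbb R^d$ and $s=a(1+u)$ with $u\in[0,1]$, put

$$\rho(x)=\sqrt a\,|x-Z_a|,\qquad f_s(x)=\ell_s(x)-\ell_s(Z_a),$$
$$g^x(u)=\big\langle x-Z_a,\ Y_s-(1-u)Y_a-uY_{2a}\big\rangle .$$

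The normalizing term of $\ell_s$ cancels in $f_s$. Consequently,

$$\ell_s(x)=\ell_s(Z_a)+(1-u)f_a(x)+uf_{2a}(x)+g^x(u).\tag{2}$$

Let $q=[\rho(X)^{2/3}]$, and let $n\ge1$ be the least power of two exceeding $q$. Then

$$n\ge\rho(X)^{2/3},\qquad \mathbb Eq=\Psi(a),\qquad\mathbb En\le1+2\Psi(a).$$

The *summary* of this scale is the countably valued variable

$$S_a=\big(q,\ [f_a(X)],\ [f_{2a}(X)],\ K(g^X)\big),$$

where $K$ uses this $n$ and the dither $\vartheta_2$.

**Lemma C.2 (The Current Scale).** For $a\le t<2a$, there is a function $\hat\ell_t$ of $(\theta,Y_{\le t},S_a)$ with

$$\hat\ell_t\ge\ell_t(X),\qquad\mathbb E\hat\ell_t\le I(t)+C(1+\Psi(a)).$$

Moreover, $H(S_a)\le C[\Psi(a)+\log(2+I(a))]$.

*Proof.* In (2), with $s=t$ and $x=X$, replace the two values of $f$ by $[f]+1$, and replace $g^X$ by $\hat g$. This defines $\hat\ell_t\ge\ell_t(X)$.

Given $(X,Z_a,\vartheta_1)$, the function $g^X$ is $\rho=\rho(X)$ times a standard bridge. By Lemma C.1(a), the conditional mean of $\hat\ell_t-\ell_t(X)$ is at most

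$$2+7n+2\rho/\sqrt n\le2+9n.$$

This proves the bound on $\mathbb E\hat\ell_t$.

For the entropy, we treat the four entries in order, using Lemma A.3.

1. $H(q)\le C(1+\Psi(a))$.
2. Both $\ell_a(X)$ and $\ell_a(Z_a)$ have mean absolute value at most $I(a)+1$. Hence $H([f_a(X)])\le C\log(2+I(a))$.
3. We have $f_{2a}(X)-f_a(X)=\rho^2/2+\rho\gamma$, with $\gamma$ a standard normal independent of $\rho$. Its absolute moment of order $1/3$ is at most $\Psi(a)+\Psi(a)^{1/2}$. So the difference of the two roundings has entropy at most $C(1+\Psi(a))$.
4. Conditionally on $n$, apply Lemma C.1(b) with $g'=0$ and $\delta=n^{3/2}$. Since $K(0)=0$, this gives $H(K(g^X)\mid n)\le C\,\mathbb En$. ∎

**Lemma C.3 (All Earlier Scales).** For any finite set $\mathcal A$ of scales $a$ with $2a\le t$,

$$H\big((S_a)_{a\in\mathcal A}\mid\theta,Y_{\le t}\big)\le C\big[\Psi(t)+\log(2+I(t))\big].$$

*Proof.* Draw a posterior sample $X'$ from $Y_t$ using fresh randomness. Adding $X'$ to the conditioning does not change the entropy. Define

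$$D=\big\lceil(t|X-X'|^2)^{1/3}\big\rceil,\qquad U=\ell_t(X)-\ell_t(X').$$

Then $\mathbb ED\le1+\Psi(t)$ and $\mathbb E|U|\le2I(t)+2$. By Lemma A.3, $H(D,\lfloor U\rfloor)$ obeys the claimed bound. Put $\mathcal K=(\theta,Y_{\le t},X',D,\lfloor U\rfloor)$. By the chain rule and a geometric sum, it suffices to prove

$$H(S_a\mid\mathcal K)\le C(a/t)^{1/9}(1+\Psi(t)).\tag{3}$$

We compare each entry of $S_a$ with a prediction made from $\mathcal K$ and the preceding entries.

*The first entry.* Predict $q$ by $[\rho(X')^{2/3}]$. We have

$$\mathbb E\big|\rho(X)^{2/3}-\rho(X')^{2/3}\big|\le\mathbb E(a|X-X'|^2)^{1/3}=(a/t)^{1/3}\Psi(t).$$

By Lemma A.3, the prediction error has entropy at most $C(a/t)^{2/9}\Psi(t)^{2/3}$.

*The endpoints.* For $s\in\{a,2a\}$, predict $[f_s(X)]$ by $[f_s(X')+\frac st\lfloor U\rfloor]$. The difference before rounding is

$$\tfrac st\big(U-\lfloor U\rfloor\big)+\big\langle X-X',\,Y_s-\tfrac stY_t\big\rangle .$$

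Given $(X,X')$, the second term is centered normal with variance at most $s|X-X'|^2$. So the absolute moment of order $1/3$ of the difference is at most $(s/t)^{1/6}(1+\Psi(t)^{1/2})$. Lemma A.3 bounds the entropy of the prediction error by the right side of (3).

*The bridge.* Once $q$, and hence $n$, is known, predict $K(g^X)$ by $K(g^{X'})$ with the same $n$. Since $2a\le t$, the bridge of $Y$ on $[a,2a]$ is independent of $(X,X',Z_a,\vartheta_1)$. Given these variables, $g^X-g^{X'}$ is a standard bridge multiplied by

$$\sqrt a\,|X-X'|\le\sqrt{a/t}\;D^{3/2}.$$

The dither $\vartheta_2$ is independent of $(g^X,g^{X'},D,n)$. Applying Lemma C.1(b) conditionally on $(D,n)$ bounds the remaining entropy by $C(a/t)^{1/3}\,\mathbb ED$. This proves (3). ∎

### C.3 Proof of Theorem 2.3(i)

For $k\ge1$, let $t_k=\sup\{t:I(t)\le k\}\in(0,\infty]$, and put $G_k=(\theta,Y_{\le t_k})$.

Suppose first that $t_k<\infty$. Then $i_k=\ell_{t_k}(X)$. Take $\hat\imath_k=\hat\ell_{t_k}$, and let $A_k$ list the summaries with $t_1/2<a\le t_k$. Exactly one of these scales satisfies $a\le t_k<2a$, and Lemma C.2 applies to it. Lemma C.3 applies to the rest. With Lemma A.2(b), they give

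$$\mathbb E\hat\imath_k+H(A_k\mid G_k)\le k+C\big[\Psi(t_k/2)+\log(2+k)\big].\tag{4}$$

If $t_k=\infty$, then $I(X;G_k)=\sup_tI(t)\le k$. Moreover, $G_k$ determines $X=\lim_{t\to\infty}Y_t/t$, and hence determines $i_k$ and every summary. Take $\hat\imath_k=i_k$ and $A_k=A_{k-1}$, with $A_0$ constant. The left side of (4) is then at most $k$.

Apply Theorem 2.5. At time $t$, use the partition of level $k=\max(1,\lceil I(t)\rceil)$. Since $t\le t_k$, this is a tree representation, and $k\le I(t)+1$.

It remains to bound $\Psi(t_k/2)$ when $t_k$ is finite. If $t_k\le4t$, Lemma A.2(b) gives $\Psi(t_k/2)\le4\Psi(t/2)$. If $t_k>4t$, then

$$1\ge I(t_k/2)-I(t_k/4)\ge\tfrac{t_k}8\operatorname{mmse}(t_k/2),$$

so $\Psi(t_k/2)\le2$ by Lemma A.2(c). ∎

## Appendix D. Detailed Derivation of the Lower Bound

Fix a representation with $r=\sup_{t\le T}R(t)<\infty$, and write $Y=y^X$. Let $\Gamma=(\omega,N_T)$ and $\xi_t=-\log\mu(\Pi_t(X))$. Note that $\Gamma$ determines $Y_{\le T}$ and every $\xi_t$ with $t\le T$.

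**Lemma D.1 (Cell Sizes Track the Information Density).** We have $I(X;\Gamma\mid Y_{\le T})\le r$, and $\mathbb E|\xi_t-\ell_t(X)|\le r+1$ for $t\le T$. This holds for any observation process, with $e^{\ell_t}$ its posterior density relative to $\mu$.

*Proof.* Since $\omega$ is independent of $X$, we have $I(X;\Gamma)=H(N_T\mid\omega)$. Subtracting $I(T)$ proves the first claim.

For fixed $\omega$, each cell $c\in\Pi_t$ determines a function $\ell_t^c$ with $\int e^{\ell_t^c}d\mu=1$. Thus

$$\mathbb E\,e^{\ell_t(X)-\xi_t}=\mathbb E\sum_{c\in\Pi_t}\mu(c)\int_ce^{\ell_t^c}\,d\mu\le1 .$$

Also $\mathbb E[\xi_t-\ell_t(X)]=R(t)$. Apply Lemma A.1. ∎

**Lemma D.2 (Confining a Bridge).** For a standard bridge $b$, any $\delta\ge0$ and any real $v$,

$$\mathbb E\exp\Big(-\int_0^1|vu+\delta b(u)|\,du\Big)\le\exp\big(1-\delta^{2/3}/8\big).$$

*Proof.* Let $n=\lfloor\delta^{2/3}/8\rfloor$; we may assume $n\ge1$. Split $[0,1]$ into $n$ equal intervals. Let $\psi_j$ equal $+1$ on the outer quarters of the $j$th interval, $-1$ on its middle half, and $0$ elsewhere. Each $\psi_j$ is orthogonal to affine functions.

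Write $b(u)=W(u)-uW(1)$ for a Brownian motion $W$. The integral in the statement is at least $\sum_j|\delta\int\psi_jW|$. By integration by parts, the variables $\delta\int\psi_jW$ are independent centered normals of variance

$$\sigma^2=\frac{\delta^2}{48n^3}\ge\frac{512}{48}>e^2.$$

A standard normal $\gamma$ satisfies $\mathbb Ee^{-\sigma|\gamma|}\le1/\sigma$. The expectation is therefore at most $e^{-n}$. ∎

**Proof of Theorem 2.3(ii).**

*Step 1: Cells are small.* Let $\nu$ be the law of $X$ given $\Gamma$, and let $X''$ be a conditionally independent sample from $\nu$. Let $P''$ be the law of $(X,X'',Y_{\le T})$, and let $P'$ be the law of $(X,X'_T,Y_{\le T})$. By data processing,

$$\mathrm{KL}(P''\|P')=I(X;X''\mid Y_{\le T})\le I(X;\Gamma\mid Y_{\le T})\le r.$$

For a triple $(x,x',Y_{\le T})$, put

$$\delta=\sqrt T\,|x-x'|,\qquad F=\int_0^1|\ell_{uT}(x)-\ell_{uT}(x')|\,du .$$

The pairs $(X,\Gamma)$ and $(X'',\Gamma)$ have the same law, and $\xi_t$ is a function of $\Gamma$. Lemma D.1 therefore gives $\mathbb E_{P''}F\le2(r+1)$.

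Under $P'$, the bridge of $Y$ on $[0,T]$ is independent of $(X,X'_T,Y_T)$. Given those variables, $\ell_{uT}(X)-\ell_{uT}(X'_T)$ is a linear function of $u$ plus $\delta$ times a standard bridge. Lemma D.2 gives $\mathbb E_{P'}\exp(\delta^{2/3}/8-F)\le e$. The entropy inequality now yields

$$\mathbb E\big(T|X-X''|^2\big)^{1/3}\le24(r+1).\tag{5}$$

*Step 2: The posterior charges a small ball.* Let $\pi$ be the law of $X$ given $Y_{\le T}$. Define $\rho$ by

$$\rho^{2/3}=2\int|X-z|^{2/3}\nu(dz),$$

and let $\mathcal B$ be the closed ball of radius $\rho$ about $X$. Markov's inequality gives $\nu(\mathcal B)\ge1/2$. By data processing for the indicator of $\mathcal B$,

$$\log\frac1{\pi(\mathcal B)}\le2\big(\mathrm{KL}(\nu\|\pi)+\log2\big).\tag{6}$$

Here $\mathbb E\,\mathrm{KL}(\nu\|\pi)=I(X;\Gamma\mid Y_{\le T})\le r$. By (5), $\mathbb E(T\rho^2)^{1/3}\le48(r+1)$.

*Step 3: Estimating $X$ at time $2T$.* Let $O=TX+\sqrt T\gamma$, with a fresh standard Gaussian vector $\gamma$. The triple $(X,Y_{\le T},O)$ has the law of $(X,Y_{\le T},Y_{2T}-Y_T)$. Draw $\hat X$ from the probability measure proportional to

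$$\exp\big(\tfrac12\langle z,O\rangle-\tfrac T4|z|^2\big)\,\pi(dz).$$

This uses only $Y_{\le T}$ and $O$. The measure is also proportional to $e^{\lambda(z)}\pi(dz)$, where

$$\lambda(z)=\tfrac12\sqrt T\langle z-X,\gamma\rangle-\tfrac T4|z-X|^2 .$$

Jensen's inequality gives

$$\tfrac T8\,\mathbb E\big[|\hat X-X|^2\mid X,\Gamma,\gamma\big]\le\log\int e^{\lambda(z)+T|z-X|^2/8}\,\pi(dz)-\log\int e^{\lambda}\,d\pi .$$

Average over $\gamma$. The first integral has mean $1$, so its logarithm has mean at most $0$. For the second term, restrict the integral to $\mathcal B$ and apply Jensen's inequality. Its mean is at most $\log(1/\pi(\mathcal B))+T\rho^2/4$. With (6),

$$\mathbb E\big[T|\hat X-X|^2\mid X,\Gamma\big]\le2T\rho^2+16\big(\mathrm{KL}(\nu\|\pi)+1\big).$$

By concavity and subadditivity of the cube root,

$$\mathbb E\big(T|\hat X-X|^2\big)^{1/3}\le2^{1/3}\cdot48(r+1)+\big(16(r+1)\big)^{1/3}\le63(r+1).$$

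Lemma A.2(a) gives $\Psi(2T)\le2^{4/3}\cdot63(r+1)\le160(r+1)$.

Applying this with $t/2$ in place of $T$, for each $t\le T$, proves the lower bound on $R^*(T)$. ∎

## Appendix E. General Noising Processes

**Proof of Theorem 3.1(i).** Let $G_k$ be the restriction of $Y$ to $\{t:I(t)\le k^2\}$. Then $I_k:=I(X;G_k)\le k^2$. Let $i_k$ be the information density, and put

$$K_k=\lceil i_k/k\rceil,\qquad A_k=(K_1,\dots,K_k),\qquad\hat\imath_k=kK_k,$$

with $i_0=I_0=K_0=0$. Then $\hat\imath_k\ge i_k$ and $\mathbb E\hat\imath_k\le k^2+k$.

Since $\mathbb Ee^{-(i_j-i_{j-1})}\le1$, Lemma A.1 gives $\mathbb E|i_j-i_{j-1}|\le I_j-I_{j-1}+1$. Also

$$\big|K_j-\lceil(j-1)K_{j-1}/j\rceil\big|\le2+|i_j-i_{j-1}|/j .$$

Lemma A.3 and summation by parts yield

$$H(A_k)\le C\sum_{j\le k}\Big(1+\frac{I_j-I_{j-1}}j\Big)=C\Big(k+\frac{I_k}k+\sum_{j<k}\frac{I_j}{j(j+1)}\Big)\le3Ck .$$

By Theorem 2.5, level $k$ has entropy at most $k^2+Ck$. At time $t$, use level $k=\max(1,\lceil\sqrt{I(t)}\rceil)$. ∎

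**Proof of Theorem 3.1(ii).** Let $X=(S_j,W_j)_{j\le n}$ have independent entries, with $S_j$ a fair bit and $W_j$ uniform on $2^n$ symbols. At time $j$, reveal $W_j$ if $S_j=1$, and reveal a fresh uniform symbol otherwise. The observations are uniform and independent of $S=(S_j)$, and

$$\ell_k(X)=(S_1+\dots+S_k)\,n\log2 .$$

In particular, $I(n)\le n^2$.

Suppose a representation has overhead at most $r$ on $(0,n]$, with $r+1\le n/100$. Put $\xi_0=0$, and guess $S_j=1$ exactly when $\xi_j-\xi_{j-1}>\frac n2\log2$. By Lemma D.1 and Markov's inequality, each guess is wrong with probability at most $4(r+1)/(n\log2)<0.06$. The guesses are functions of $\Gamma=(\omega,N_n)$. Fano's inequality gives

$$r\ge I(S;\Gamma\mid Y_{\le n})\ge n\big(\log2-h(0.06)\big)>0.4\,n,$$

a contradiction. ∎

## Appendix F. Proofs of the Corollaries

**Proof of Corollary 2.4.** Part (a) follows from Theorem 2.3(i) and Lemma A.2(c). It gives the upper bounds in (b) and (d), because $I(T)=O(d)$ and $I(t)\le\log n$ respectively.

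In (b), the coordinates of $X-X'_T$ are i.i.d. with positive second moment. The law of large numbers and Fatou's lemma give $\liminf_d d^{-1/3}\Psi(T)>0$.

In (c), $X-X'_t$ is centered Gaussian. The variable $q=t|X-X'_t|^2$ has mean $2\operatorname{tr}[t\Sigma(\mathrm{Id}+t\Sigma)^{-1}]$, which increases with $t$. Also $\mathbb Eq^2\le3(\mathbb Eq)^2$. Hölder's inequality $\mathbb Eq\le(\mathbb Eq^{1/3})^{3/5}(\mathbb Eq^2)^{2/5}$ and Jensen's inequality give

$$3^{-2/3}(\mathbb Eq)^{1/3}\le\Psi(t)\le(\mathbb Eq)^{1/3}.$$

For the lower bound in (d), let $X$ be uniform on $n$ orthonormal points and take $T=\log n$. Then $I(T)\le\frac12\log n$, so Fano's inequality gives $\mathbb P(X\ne X'_T)\ge\frac12-o(1)$. Hence $\Psi(T)\ge(\frac12-o(1))(2\log n)^{1/3}$. ∎

**Proof of Corollary 4.1.** We use interval coding (Han and Hoshi, 1997). Given $\omega$, assign nested subintervals of $[0,1]$ to the cells of our tree, with lengths equal to their probabilities. A uniform point $U$ then selects a ray with the same law as the ray of $X$. The encoder draws $U$ from its conditional law given the ray of $X$ and sends its binary digits.

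The decoder stops when the dyadic interval read so far lies inside one interval of the required level. Given that this interval has length $p$, more than $j$ digits are needed with probability at most $2^{1-j}/p$. The conditional mean number of digits is therefore at most $\log_2(1/p)+4$. Theorem 2.3(i) gives the upper bound.

Conversely, include all randomness of a progressive code in $\omega$. The prefixes read by time $t$ define nested partitions. Given $\omega$, these prefixes are prefix-free, so $H(N_t\mid\omega)\le(\log2)\,\mathbb E\tau_t$. The lower bound of Theorem 2.3 applies. ∎

**Proof of Corollary 4.2.** Since $Y_t$ is a function of $(\omega,N_t)$, the tower property gives the first claim. It also gives

$$\mathbb E|\bar x_t-m_t|^2=\operatorname{mmse}(t)-v(t),\qquad v(t):=\mathbb E|X-\bar x_t|^2 .$$

For $s>0$, take a fresh observation $O=sX+\sqrt s\,\gamma$. Then $(X,Y_t+O)$ has the law of $(X,Y_{t+s})$. By the chain rule, and I-MMSE within each cell,

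$$I(t+s)\le I(X;\omega,N_t,O)\le I(t)+r+\tfrac s2v(t).$$

Since $I(t+s)-I(t)\ge\frac s2\operatorname{mmse}(t+s)$, it follows that $v(t)\ge\operatorname{mmse}(t+s)-2r/s$. Integrating,

$$\frac12\int_0^T\mathbb E|\bar x_t-m_t|^2\,dt\le\frac s2\operatorname{Var}X+\frac{Tr}s .$$

Minimizing over $s$ proves the bound. ∎
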